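\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fI}{\mathfrak i}
\newcommand{\fj}{\mathfrak j}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fu}{\mathfrak u}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title[Rolling against a homogeneous model]{Rolling against a homogeneous model: A sharp lower bound for the holonomy}
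\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{53C29, 53C05, 53C25, 93B05}
\keywords{Rolling system, holonomy of connections, model spaces, Sasakian manifold, $\eta$-Einstein manifold}

\begin{document}

\begin{abstract}
We study a simply connected Riemannian manifold $M$ of dimension $n\geq3$ rolling against a homogeneous model, given by any finite dimensional Lie algebra generated by $\so(n)$ and an equivariant image of $\R^n$. For every model, we express the holonomy algebra of the resulting connection through that of $M$ rolling against one space form, which depends only on $M$.

The holonomy is as large as this space form allows, with exactly one exception. If $M$ is, up to scale, Sasakian and $\eta$-Einstein but not Einstein, then it is smaller by one dimension for an explicit class of models. For the Heisenberg group rolling on a sphere, the exception is a relation between the holonomy of a loop and its derivative with respect to the radius.
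\end{abstract}

\maketitle

\section{Introduction}

When a mechanical system built from a Riemannian metric fails to be controllable, it often reveals a geometric structure that played no part in its definition. Rolling without slipping or twisting is a good instance of this. Chitour, Godoy Molina, Kokkonen and Markina~\cite{CGKM} showed that the holonomy of an $n$-dimensional manifold $M$ rolling on the unit sphere is that of the cone over $M$. Its reductions to the unitary, special unitary and symplectic groups therefore detect Sasakian, Sasaki-Einstein and 3-Sasakian structures. The sphere enters their connection only through the Lie algebra $\so(n+1)$, generated by $\so(n)$ and $\R^n$. The same formula defines a connection for any Lie algebra with such generators, which we call a model. There are infinitely many models, of unbounded dimension and in general not reductive. They describe, for example, rolling against a sub-Riemannian model space, or against a sphere whose radius is known only approximately. We ask how far the correspondence of~\cite{CGKM} between holonomy and geometry can be extended by changing the model.

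The answer is that it has exactly one more entry. Every space form gives an obvious upper bound for the holonomy algebra of a model. We prove, for $M$ simply connected and $n\geq3$, that one of these upper bounds is also a lower bound for all finite dimensional models at once, unless $M$ is homothetic to a Sasakian manifold which is $\eta$-Einstein but not Einstein. On each of these manifolds the lower bound fails, by exactly one dimension, and we identify the models for which it does. Neither completeness nor analyticity is assumed. The exceptional reduction is not detected by any parallel section or parallel subbundle of an associated vector bundle.

Section~2 recalls the earlier work and states the result as Theorem~\ref{th:main}. In Section~3 we single out the space form and obtain the lower bound up to an abelian quotient. In Section~4 we represent this quotient by closed two-forms on the space form and show that it vanishes outside the $\eta$-Einstein case. Section~5 contains the consequences for controllability and the example of the Heisenberg group.

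\section{Preliminaries}

Throughout, $(M,g)$ is a smooth, connected, simply connected and oriented Riemannian manifold of dimension $n\geq3$. Lie algebras and their modules are real and finite dimensional.

We write $V=\R^n$, $\fk=\so(n)$ and $K={\rm Spin}(n)$, and we identify $\Lambda^2V$ with $\fk$ by
\[
(u\wedge v)w=\la v,w\ra u-\la u,w\ra v.
\]
Skew-symmetric matrices carry the inner product $\la x,y\ra=-\frac12{\rm tr}(xy)$. In an orthonormal frame $p$, the curvature of $M$ is a symmetric operator $R_p\colon\fk\to\fk$, which is the identity for the unit sphere.

\subsection{Rolling against a model}

\begin{defi}
A model is a Lie algebra $\fg$ together with a homomorphism $A\colon\fk\to\fg$ and a linear map $b\colon V\to\fg$ such that $[A(x),b(u)]=b(xu)$, and such that $A(\fk)$ and $b(V)$ generate $\fg$. A morphism of models is a Lie algebra homomorphism compatible with the maps $A$ and $b$.
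\end{defi}

Morphisms are surjective, and every model satisfies $\fg=[\fg,\fg]$. Two models $\fg,\fg'$ are quotients of their {\em join}, the subalgebra of $\fg\oplus\fg'$ generated by the images of $(A,A')$ and $(b,b')$. We define
\[
S\colon\fk\to\fg,\qquad S(u\wedge v)=-[b(u),b(v)],
\]
so that $[A(x),S(y)]=S([x,y])$.

Let $\omega$ and $\theta$ be the Levi-Civita form and the tautological form on the oriented orthonormal frame bundle of $M$. The {\em connection of the model} is
\[
\varpi=A\circ\omega+b\circ\theta.
\]
On a tensor or spinor bundle whose fiber is a $\fg$-module, it is the covariant derivative $\nabla_X+b(X)$. Conversely, adding to $\nabla$ a one-form given by a fixed $K$-equivariant map $V\to{\rm End}(U)$, for any $K$-module $U$, produces the connection of a model in $\mathfrak{gl}(U)$.

To explain the mechanical meaning, suppose that $A$ integrates to an embedding of ${\rm SO}(n)$ in a connected group $\widehat G$ with Lie algebra $\fg$, and that $b(V)\not\subset A(\fk)$. Then $b(V)$ defines on $\widehat G/{\rm SO}(n)$ an invariant sub-Riemannian structure of rank $n$, with a parallel transport along horizontal curves. The sub-Riemannian model spaces of Grong~\cite{Gr} are of this form. A curve of frames $p(t)$ of $M$ and a curve $a(t)\in\widehat G$ roll without slipping or twisting when $a^{-1}\dot a=\varpi(\dot p)$. This system is controllable precisely when the holonomy algebra of $\varpi$ is $\fg$.

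To avoid any assumption on spin structures, we work on the universal cover $P$ of the frame bundle. The group $K$ acts on $P$, transitively on each fiber of $P\to M$. We regard $d+\varpi$ as a connection on $P\times G\to P$, where $G$ is the simply connected group of $\fg$, and denote its holonomy algebra at $p$ by $\fh_p(\fg)$, or by $\fh_p$. Its curvature vanishes on vertical vectors, and on the horizontal vectors corresponding to $u,v\in V$ it equals $A(R_p(u\wedge v))-S(u\wedge v)$. By the Ambrose--Singer theorem, passing from $M$ to $P$ does not change the holonomy algebra. We shall use the following facts.
\begin{itemize}
\item[(H1)] $A(R_px)-S(x)\in\fh_p$ for all $x\in\fk$.
\item[(H2)] If $a\in G$ is the parallel transport along a curve from $p$ to $p'$, then $\fh_{p'}=\Ad_a\fh_p$. Along $p\exp(tx)$ the transport is $\exp(-tA(x))$.
\item[(H3)] The transports along the curves which start at $p$ and stay in a given neighborhood of $p$ fill a neighborhood of the identity of $G$.
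\item[(H4)] A morphism $\fg\to\fg'$ maps $\fh_p(\fg)$ onto $\fh_p(\fg')$.
\end{itemize}
For (H3), note that along the standard horizontal field of $u\in V$ the transport is $\exp(-tb(u))$. Short products of these elements and of those in (H2) fill a neighborhood of the identity by Chow's theorem.

\subsection{Rolling against a space form}

The simply connected space form $\mathbb F_c=G_c/K$ of curvature $c$ corresponds to the model
\[
\fg_c=\fk\oplus V=\left\{\begin{pmatrix}x&u\\-cu^T&0\end{pmatrix}\right\},
\]
in which $A$ and $b$ are the inclusions and $S=cA$. Its connection is the rolling connection of~\cite{CK,CGKM}. We write $\fh^c_p=\fh_p(\fg_c)$. By (H1), this algebra contains the image of $R_p-c\,{\rm Id}$. The following is known about it.

\begin{theorem}\label{th:known}
The algebra $\fh^1$ is the holonomy algebra of the cone $C(M)$, acting on $\R^{n+1}$ {\rm\cite[Theorem 3.5]{CGKM}}. If $M$ is complete, then:
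\begin{enumerate}
\item $\fh^0=\fg_0$ if and only if $M$ has Riemannian holonomy ${\rm SO}(n)$ {\rm\cite{CK}};
\item $\fh^{-1}=\fg_{-1}$ unless $M$ is a warped product $\R\times_{e^{-s}}M_1$ or $\mathbb H^k\times_{\cosh d}M_1$, where $k\geq1$ and $d$ is the distance from a point of $\mathbb H^k$ {\rm\cite{CGK}};
\item $\fh^1=\fg_1$ unless $M$ is the unit sphere, a Sasakian manifold, a nearly K\"ahler $6$-manifold or a nearly parallel $G_2$-manifold {\rm\cite{Ga,Ba}}.
\end{enumerate}
\end{theorem}

The first assertion is a local computation and does not need completeness.

For a model $\fg$, let $\fI_c$ be the ideal generated by $(cA-S)(\fk)$. Then $\fg/\fI_c$ is the largest common quotient of $\fg$ and $\fg_c$. Let $\fh^c_p[\fg]\subset\fg$ be the preimage of the image of $\fh^c_p$ in $\fg/\fI_c$. From (H4) we obtain, for every $c$, the upper bound
\begin{equation}\label{eq:upper}
\fh_p(\fg)\subset\fh_p(\fg)+\fI_c=\fh^c_p[\fg].
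\end{equation}
Replacing $g$ by $cg$ and $b$ by $c^{-1/2}b$ does not change $\varpi$, and turns a given value $c>0$ into $c=1$. We refer to this as {\em normalizing}.

Several particular connections $\nabla+b$ have been related to the cone through their parallel sections. This was done for the higher Obata equations by Gallot~\cite{Ga}, for Killing spinors by B\"ar~\cite{Ba}, for special Killing forms by Semmelmann~\cite{Se}, for spinor-valued forms by Somberg and Zima~\cite{SZ}, and for higher spin Killing spinors in dimension three by Homma, Imada and Ohno~\cite{HIO}. In each of these correspondences the model is a quotient of some $\fg_c$, so that~\eqref{eq:upper} is trivially an equality. Our aim is to find the whole holonomy algebra when $\fI_c$ is arbitrary.

\subsection{Sasakian and $\eta$-Einstein manifolds}

A Sasakian structure on $M$, where $n=2m+1$, amounts to a complex structure $J=J_p\in\fg_1=\so(n+1)$ which is parallel for the rolling connection, see~\cite[Section 4]{CGKM}. Write $J=\varphi+\xi$ with $\varphi\in\fk$ and $\xi\in V$. Then $\xi$ is the Reeb field and $\eta=g(\xi,\cdot)$ is the contact form. We denote by $\fu(J)\cong\fu(m+1)$ the centralizer of $J$. The manifold is {\em $\eta$-Einstein}, see~\cite{BGM}, if
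\begin{equation}\label{eq:eta}
{\rm Ric}=2m\,g+\kappa\,(g-\eta\otimes\eta)
\end{equation}
for a constant $\kappa$. We require $\kappa$ to be constant also when $m=1$. The Einstein case is $\kappa=0$.

Along $M\times\{1\}$, the curvature operator of the cone is $R-{\rm Id}$ on $\fk$ and zero on $V$, and its Ricci tensor is ${\rm Ric}-2mg$, extended by zero. The curvature operator of a K\"ahler manifold maps $J$ to the composition of the Ricci endomorphism with $J$. Hence~\eqref{eq:eta} is equivalent to
\begin{equation}\label{eq:eta2}
(R-{\rm Id})\varphi=\kappa\varphi.
\end{equation}

Consider the model
\[
\ft=\fg_1\otimes\R[\eps]/(\eps^2)=\fg_1\oplus\eps\fg_1,\qquad A(x)=x,\qquad b(u)=(1+\eps)u.
\]
Here $S(x)=(1+2\eps)x$ and $\fI_1=\eps\fg_1$. This model describes rolling on the sphere of radius $1/(1+\eps)$, to first order in $\eps$. On a Sasakian manifold we put
\[
\ft_\kappa=\{X+\eps Y\in\ft\;|\;X\in\fu(J),\ 2\la J,X\ra+\kappa\la J,Y\ra=0\}.
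\]
Let $\fs$ be the ideal of $\fg_1$ generated by $J$, and let $\ft_J=\fs\oplus\eps\fs$. If $n\geq5$, then $\ft_J=\ft$. If $n=3$, then $\fs$ is one of the two simple factors of $\so(4)$, and $\ft_J$ is a direct factor of $\ft$ whose complementary factor is contained in $\ft_\kappa$. In both cases we regard $\ft_J$ as a quotient model of $\ft$.

We can now state the main result.

\begin{theorem}\label{th:main}
Let $M$ be a simply connected Riemannian manifold of dimension $n\geq3$. There is a real number $c$, depending only on $M$ and normalized to $1$ if it is positive, such that for every model $\fg$
\[
\fh(\fg)\supset\fI_c,\qquad\mbox{that is,}\qquad\fh(\fg)=\fh^c[\fg],
\]
except when both of the following hold:
\begin{itemize}
\item[(E1)] $c=1$, and $M$ is Sasakian and $\eta$-Einstein with $\kappa\neq0$;
\item[(E2)] there is a morphism $\fg\to\ft_J$.
\end{itemize}
When both hold, $\fh(\fg)$ is the preimage of $\ft_\kappa\cap\ft_J$ and has codimension one in $\fh^1[\fg]$. Moreover, $\fh^{c'}=\fg_{c'}$ for all $c'\neq c$. In particular, $c=1$ on every Sasakian manifold.
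\end{theorem}

\section{Holonomy of models and rolling holonomy}

\subsection{Orthogonal representations}

The symmetry of the curvature operator will be exploited through the next lemma.

\begin{lemma}\label{lem:biv}
Let $U$ be a Euclidean space and $L\subset{\rm SO}(U)$ a connected Lie subgroup with Lie algebra $\fl$. Let $X_\alpha,Y_\alpha\in\fl$, and suppose that $\sum_\alpha X_\alpha z\wedge Y_\alpha z=0$ for all $z$ in an $L$-orbit which spans $U$. Then $\sum_\alpha X_\alpha\wedge Y_\alpha=0$ in $\Lambda^2\fl$.
\end{lemma}

\begin{proof}
Using the invariant inner product of $\fl$, regard the bivector as a skew-symmetric endomorphism $T$ of $\fl$. For $z$ in the orbit, let $\fl_z$ be its stabilizer and $\fm_z=\fl_z^\perp$. The hypothesis says that $\la TX,Y\ra=0$ for $X,Y\in\fm_z$, that is, $T\fm_z\subset\fl_z$. Differentiating this identity along $\exp(tZ)z$ gives
\[
\la T[Z,X],Y\ra+\la TX,[Z,Y]\ra=0,\qquad Z\in\fl,
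\]
which means that $[TX,Y]=[TY,X]$. The trilinear form $\la[TX,Y],Y'\ra$ on $\fm_z$ is thus symmetric in its first two arguments and skew-symmetric in its last two, so it vanishes. Since $[\fl_z,\fm_z]\subset\fm_z$, we get $[TX,\fm_z]=0$.

The elements of $\fl_z$ which commute with $\fm_z$ form an ideal of $\fl$. This ideal kills $z$, hence the whole orbit, and so it is zero. Therefore $T\fm_z=0$ for every $z$ in the orbit. The spaces $\fm_z$ span $\fl$, because $\bigcap_z\fl_z=0$. We conclude that $T=0$.
\end{proof}

The modules of a model need not be orthogonal. To obtain an inner product we use {\em Furstenberg's lemma}~\cite[Section 3.2]{Z}: if a probability measure on the projective space $\mathbb P(U)$ vanishes on every proper projective subspace, then its stabilizer in ${\rm SL}(U)$ is compact.

\subsection{Comparison of holonomies}

\begin{prop}\label{prop:line}
There is a number $c\in\R$, depending only on $M$, with the following property. If $\fg$ is a model, $U$ is a $\fg$-module and $\ell\subset U$ is a line invariant under $\fh_{p_0}(\fg)$, then $\fh_{p_0}(\fg)$ and $\fI_c$ annihilate $\ell$.
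\end{prop}

\begin{proof}
We first work in one fiber of $P$, then make the resulting constant independent of the fiber, and finally make it independent of $(\fg,U,\ell)$. As $P$ is simply connected, $\ell$ extends to a parallel field of lines $\ell(p)$. Let $(e_\alpha)$ be an orthonormal basis of $\fk$ adapted to its simple ideals $\fk_j$. There are two such ideals if $n=4$, and one otherwise.

\smallskip
{\em Step 1: an invariant inner product.} Fix $p\in P$. By (H2) we have $\ell(pk)=k^{-1}\ell(p)$. Let $U_p$ be the span of these lines, and let $\mu$ be the $K$-invariant probability measure on $K\ell(p)\subset\mathbb P(U_p)$. It vanishes on proper projective subspaces, since their preimages in $K$ are proper analytic subsets.

For $x\in\fk$, let $Z_x$ be the vector field on the fiber $pK$ whose value at $p'$ is the fundamental vector of $R_{p'}x$. Since $R_{pk}=\Ad_k^{-1}R_p\Ad_k$, its divergence for the Haar measure is
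\[
\sum_\alpha\big\la R[e_\alpha,x]-[e_\alpha,Rx],e_\alpha\big\ra=-{\rm tr}(R\circ{\rm ad}_x)=0.
\]
By (H1), the elements $A(R_{p'}x)$ and $S(x)$ induce the same tangent vector to $\mathbb P(U)$ at $\ell(p')$. Hence the map $p'\mapsto\ell(p')$ intertwines the flow of $Z_x$ with $\exp(-tS(x))$. It follows that $\exp(tS(x))$ preserves $K\ell(p)$, $U_p$ and $\mu$.

Let $L\subset{\rm GL}(U_p)$ be the connected group generated by the restrictions of $A(\fk)$ and $S(\fk)$. These restrictions are sums of commutators, because $\fk=[\fk,\fk]$, so $L\subset{\rm SL}(U_p)$. By Furstenberg's lemma, $L$ preserves an inner product on $U_p$.

\smallskip
{\em Step 2: the relation on $U_p$.} For $p'\in pK$, the operator $A(R_{p'}x)-S(x)$ is skew-symmetric on $U_p$ and preserves $\ell(p')$, so it annihilates $\ell(p')$. As this holds in every fiber, the Ambrose--Singer theorem gives $\fh_{p_0}\ell=0$.

The $L$-orbit of a nonzero vector of $\ell(p)$ spans $U_p$, and each of its points $z$ lies on some line $\ell(p')$. The symmetry of $R_{p'}$ gives
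\[
\sum_\alpha A(e_\alpha)z\wedge S(e_\alpha)z=\sum_\alpha A(e_\alpha)z\wedge A(R_{p'}e_\alpha)z=0.
\]
By Lemma~\ref{lem:biv}, $\sum_\alpha A(e_\alpha)\wedge S(e_\alpha)=0$ in $\Lambda^2\mathfrak{gl}(U_p)$. If $A(\fk_j)$ vanishes on $U_p$, then so does $S(\fk_j)=[A(\fk_j),S(\fk_j)]$. The remaining operators $A(e_\alpha)|_{U_p}$ are linearly independent, and by Cartan's lemma their span contains $S(\fk)|_{U_p}$. Equivariance and Schur's lemma now show that
\[
S=A\circ\Theta\quad\mbox{on }U_p,\qquad\Theta=\bigoplus_jc_j\,{\rm Id}_{\fk_j},
\]
for real numbers $c_j$ which may depend on $p$.

\smallskip
{\em Step 3: the relation on the module generated by $\ell$.} Put
\[
U_\Theta=\{z\in U\;|\;S(x)z=A(\Theta x)z\mbox{ for all }x\in\fk\}.
\]
We claim that finitely many of these subspaces suffice to contain all the lines $\ell(p)$. The operators
\[
\Delta_j=\sum_{e_\alpha\in\fk_j}A(e_\alpha)^2,\qquad\Delta_j'=\sum_{e_\alpha\in\fk_j}A(e_\alpha)S(e_\alpha)
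\]
on $U$ commute with $A(\fk)$, hence with each other, and $\Delta_j$ is invertible on its image. Let $z$ span $\ell(p)$. If $A(\fk_j)z=0$, we may take $c_j=0$. Otherwise $\Delta_jz\neq0$, and $\Delta_j'z=c_j\Delta_jz$ shows that $c_j$ is an eigenvalue of $\Delta_j^{-1}\Delta_j'$ on the image of $\Delta_j$. This proves the claim.

One of the finitely many closed sets $\{p\;|\;\ell(p)\subset U_\Theta\}$ therefore has an interior point $p$. By (H3), $a\ell(p)\subset U_\Theta$ for all $a$ near the identity of $G$, and by analyticity for all $a\in G$. Thus $S=A\circ\Theta$ on the submodule $U'$ generated by $\ell$.

If $n\neq4$, then $\Theta=c\,{\rm Id}$ and $\fI_cU'=0$. If $n=4$, write $\Theta=c\,{\rm Id}+c'*$, with $*$ the Hodge star, and let $v_1,\dots,v_4$ be the standard basis of $V$. The Jacobi identity for $b(v_1),b(v_2),b(v_3)$ reads $3c'b(v_4)=0$ on $U'$. Either $c'=0$, or $b$ vanishes on $U'$ by equivariance, in which case $\fI_0U'=0$.

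\smallskip
{\em Step 4: independence of the data.} If two different ideals $\fI_c$ annihilate $U'$, then so does $A(\fk)$, hence also $b(V)$. So $c$ is unique when $U'$ is a nontrivial module, and arbitrary otherwise. Take two sets of data $(\fg,U,\R z)$ and $(\tilde\fg,\tilde U,\R\tilde z)$, transported to the same base point. By Step~2 and (H4), the holonomy algebra of the join of $\fg$ and $\tilde\fg$ annihilates $(z,\tilde z)$. Step~3, applied to the join, gives a value of $c$ that works for both. Hence all the uniquely determined values coincide.
\end{proof}

From now on $c$ denotes this number, normalized if it is positive. We fix a model $\fg$ and write $\fI=\fI_c$.

\begin{coro}\label{cor:norm}
We have $[\fI,\fh_p]\subset\fh_p$ and $[\fI,\fI]\subset\fh_p$. Moreover, $\fh^{c'}=\fg_{c'}$ for $c'\neq c$.
\end{coro}

\begin{proof}
Let $d=\dim\fh_p$. The line $\Lambda^d\fh_p\subset\Lambda^d\fg$ is $\fh_p$-invariant, so $\fI$ annihilates it. This gives the first inclusion, and therefore $[\fh_p,\fI]\subset\fh_p\cap\fI$. Consequently, any $\nu\in\fI^*$ vanishing on $\fh_p\cap\fI$ is annihilated by $\fh_p$. By Proposition~\ref{prop:line} it is annihilated by $\fI$, that is, $\nu([\fI,\fI])=0$. This gives the second inclusion.

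In the model $\fg_{c'}$ with $c'\neq c$, the ideal $\fI$ contains $\fk$. Hence $\fI=\fg_{c'}=[\fI,\fI]$.
\end{proof}

\section{Exceptional holonomy}

It remains to determine the space
\[
F_p=\{\nu\in\fI^*\;|\;\nu(\fh_p\cap\fI)=0\},
\]
whose dimension is the codimension of $\fh_p$ in $\fh_p^c[\fg]$. Invariant subspaces give no further information: by Proposition~\ref{prop:line}, applied to exterior powers, these two algebras have the same fixed vectors and the same invariant subspaces in every $\fg$-module.

\subsection{Two-forms on the space form}

The space $N=(\fI/[\fI,\fI])^*$ is a module over $\fg/\fI$, and hence over $\fg_c$ and its simply connected group $G_c$. By Corollary~\ref{cor:norm} and (H4), $F_p$ is a subspace of $N$ annihilated by $\fh^c_p$. If $a\in G_c$ is the transport along a curve from $p$ to $p'$, then $F_{p'}=aF_p$.

Put $D=cA-S\colon\fk\to\fI$, and define a $K$-equivariant map $\delta\colon N\to\fk$ by
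\[
\la\delta(\nu),x\ra=\nu(D(x)).
\]
For $\nu\in N$ and $y=aK\in\mathbb F_c$, let
\[
\zeta_\nu(y)=\Ad_a\delta(a^{-1}\nu)\in\fg_c.
\]
This is an infinitesimal rotation about $y$. Its action on $T_y\mathbb F_c$ defines a two-form
\[
\Omega_\nu(Y,Y')=\la Y,\zeta_\nu(y)Y'\ra,\qquad Y,Y'\in T_y\mathbb F_c.
\]
Equivalently, $\Omega_\nu(a_*u,a_*v)=(a^{-1}\nu)(D(u\wedge v))$ for $u,v\in V$.

\begin{lemma}\label{lem:form}
The map $\nu\mapsto\Omega_\nu$ is injective and $G_c$-equivariant, and each $\Omega_\nu$ is closed. If $\nu\in F_p$, then $\zeta_\nu(y)\in\fh^c_p$ for every $y\in\mathbb F_c$.
\end{lemma}

\begin{proof}
Equivariance is clear, and injectivity holds because $D(\fk)$ generates the module $\fI/[\fI,\fI]$. Pull $\Omega_\nu$ back to $G_c$ and evaluate its differential on the left invariant fields $u,v,w\in V$. Their brackets lie in $\fk$, so the result is $a^{-1}\nu$ applied to the cyclic sum of
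\[
[b(u),D(v\wedge w)]=-c\,b\big((v\wedge w)u\big)+[b(u),[b(v),b(w)]].
\]
Both terms have vanishing cyclic sum. Hence $d\Omega_\nu=0$.

Let $\nu\in F_p$, and extend it to a functional $\lambda\in\fg^*$ which vanishes on $\fh_p$. Write $\lambda\circ A=\la x_0,\cdot\ra$. By (H1), $\lambda$ vanishes on $A(R_px-cx)+D(x)$. Since $R_p$ is symmetric, we get
\[
\delta(\nu)=-(R_p-c\,{\rm Id})x_0\in\fh^c_p.
\]
The same statement at nearby points, together with (H2) and (H3), gives $\Ad_{a^{-1}}\delta(a\nu)\in\fh^c_p$ for $a$ near the identity. By analyticity this holds for all $a\in G_c$.
\end{proof}

\subsection{Exceptional holonomy implies Sasakian}

We first dispose of the Euclidean case and of the reducible case.

\begin{lemma}\label{lem:flat}
If $c=0$, then $F_p=0$.
\end{lemma}

\begin{proof}
Let $\nu\in F_p$. Let $W=\fh^0_p\cap V$ be the space of translations in $\fh^0_p$, and let $\fl\subset\fk$ be the algebra of linear parts of $\fh_p^0$. It preserves $W$.

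For $w,w'\in W$ we have $b(w),b(w')\in\fh_p+\fI$ by~\eqref{eq:upper}. Corollary~\ref{cor:norm} then gives
\[
D(w\wedge w')=[b(w),b(w')]\in\fh_p\cap\fI,
\]
so $\la\delta(\nu)W,W\ra=0$. Since $\delta(\nu)\in\fl$, it follows that $\delta(\nu)W=0$. By transport and analyticity, as in Lemma~\ref{lem:form}, the linear part $\zeta'(y)\in\fl$ of $\zeta_\nu(y)$ annihilates $W$ for every $y\in\mathbb F_0=V$.

Decompose $V=W\oplus V_0\oplus V_1$ orthogonally, where $V_0$ consists of the $\fl$-fixed vectors of $W^\perp$. For $x+u\in\fh_p^0$, the $V_1$-component of $u$ depends only on $x$, and defines a cocycle $\tau\colon\fl\to V_1$. If $(x_\alpha)$ is an orthonormal basis of $\fl$, then $\Delta=\sum x_\alpha^2$ is invertible on $V_1$, and the cocycle identity gives
\[
\tau(x)=-xy_0,\qquad y_0=-\Delta^{-1}\sum_\alpha x_\alpha\tau(x_\alpha).
\]
As $\zeta_\nu(y)$ fixes $y$, its translational part is $-\zeta'(y)y$. This vector lies in $V_1$, because $\zeta'(y)$ annihilates $W\oplus V_0$. It therefore equals $\tau(\zeta'(y))$, and so $\zeta'(y)(y-y_0)=0$.

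Thus the closed form $\Omega_\nu$ vanishes on the Euler field centered at $y_0$. It is then invariant under the homotheties about $y_0$, and a smooth two-form with this property is zero. Hence $\nu=0$.
\end{proof}

\begin{lemma}\label{lem:red}
If $c\neq0$ and $\fh^c_p$ acts reducibly on $\R^{n+1}$, then $F_p=0$.
\end{lemma}

\begin{proof}
On $\R^{n+1}=V\oplus\R$, the algebra $\fg_c$ is the orthogonal algebra of
\[
h_c\big((u,r),(v,s)\big)=\la u,v\ra+c^{-1}rs.
\]
Put $q(y)=c\,h_c(y,y)$, and identify $\mathbb F_c$ with the component of $\{q=1\}$ through $o=(0,1)$. For $\nu\in F_p$, the pull-back of $\Omega_\nu$ to the open cone $\R_+\mathbb F_c$ by radial projection is the closed form
\[
\widetilde\Omega_y(Y,Y')=q(y)^{-1}\,h_c\Big(Y,\zeta_\nu\big(y/\sqrt{q(y)}\big)Y'\Big).
\]

The function $\zeta_\nu$ is the restriction of a polynomial. Indeed, $\zeta_\nu(ao)=(a\cdot\delta)(\nu)$, and $\delta$ is a $K$-fixed vector of the $G_c$-module ${\rm Hom}(N,\fg_c)$. By the classical branching rule, the irreducible $\so(n+1,\mathbb C)$-modules with a nonzero $\fk$-fixed vector are the spaces of trace-free symmetric tensors, and the fixed vector is a multiple of the trace-free part of $o^{\otimes k}$. Hence $a\cdot\delta$ is a polynomial in $ao$.

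For constant vectors $Y,Y'$, the function $f=\widetilde\Omega(Y,Y')$ thus belongs to $\R[y][q^{-1/2}]$, and it is homogeneous of degree $-2$. We claim that
\begin{equation}\label{eq:pole}
\partial_wf=0\mbox{ for some constant vector }w\neq0\quad\Longrightarrow\quad f=0.
\end{equation}
Write $f=f_0q^{-s_0}+f_1q^{-s_1}$ with $s_0\in\mathbb Z$ and $s_1\in\frac12+\mathbb Z$, where each polynomial $f_j$ is zero or not divisible by $q$. The polynomial $q$ is irreducible, so $\sqrt q$ is not rational and $\partial_w$ kills each summand separately. This means that $q\,\partial_wf_j=s_jf_j\,\partial_wq$. Since $\partial_wq$ is a nonzero linear form, $s_jf_j=0$. Hence $f$ is a polynomial, and by homogeneity it is zero.

Let $W\subset\R^{n+1}$ be a proper nonzero invariant subspace. Suppose first that it is nondegenerate. Then $\widetilde\Omega(W,W^\perp)=0$ by Lemma~\ref{lem:form}. For $Y,Y'\in W$ and $w\in W^\perp$, the equation $d\widetilde\Omega=0$ reduces to $\partial_w\widetilde\Omega(Y,Y')=0$. By~\eqref{eq:pole}, $\widetilde\Omega$ vanishes on $W$, and in the same way on $W^\perp$.

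If $W$ is degenerate, then $c<0$ and $W\cap W^\perp$ is an invariant null line $\R w$. It is annihilated by $\fh^c_p$, by Proposition~\ref{prop:line}. Hence $\widetilde\Omega(w,\cdot)=0$, so $\partial_w\widetilde\Omega=0$, and~\eqref{eq:pole} applies again. In both cases $\widetilde\Omega=0$, and so $\nu=0$.
\end{proof}

\begin{prop}\label{prop:sas}
If $F_p\neq0$, then $c=1$, the manifold $M$ is Sasakian with $\fh^1_p=\fu(J)$, and $\dim F_p=1$. The submodule of $N$ generated by $F_p$ is isomorphic to $\fs$.
\end{prop}

\begin{proof}
By the last two lemmas, $c\neq0$ and $\fh^c_p$ is irreducible. If $c<0$, then $\fh^c_p=\so(n,1)$, since this algebra has no proper irreducible subalgebra~\cite{DO}.

If $c=1$, then $\fh^1_p$ is the holonomy algebra of the cone. The Euler field $E$ of the cone satisfies $\widetilde\nabla E={\rm Id}$, so its curvature satisfies $\widetilde R(X,Y)E=0$ and $(\widetilde\nabla_Z\widetilde R)(X,Y)E=-\widetilde R(X,Y)Z$. A locally symmetric cone is therefore flat, and Berger's theorem~\cite[Chapter 10]{Be} applies. The possibilities, with the stabilizer of $o$ in each, are the following.
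\[
\begin{array}{|c|c|}
\hline
\fh^c_p&\fh^c_p\cap\fk\\
\hline\hline
\so(n,1),\ \so(n+1)&\so(n)\\
\fu(m+1)&\fu(m)\\
\mathfrak{su}(m+1)&\mathfrak{su}(m)\\
\mathfrak{sp}(k+1)&\mathfrak{sp}(k)\\
\mathfrak{sp}(k+1)\oplus\mathfrak{sp}(1)&\mathfrak{sp}(k)\oplus\mathfrak{sp}(1)\\
{\rm Lie}({\rm G}_2)&\mathfrak{su}(3)\\
\mathfrak{spin}(7)&{\rm Lie}({\rm G}_2)\\
\hline
\end{array}
\]
In every case the holonomy group is transitive on $\mathbb F_c$. For $\nu\in F_p$ it preserves $\Omega_\nu$, so this form is determined by its value $\delta(\nu)$ at $o$. Thus $\delta$ is injective on $F_p$. Moreover, $\delta(\nu)$ belongs to $\fh_p^c\cap\fk$ by Lemma~\ref{lem:form}, and it is central there because $\delta$ is equivariant.

In the right column only $\fu(m)$ has a nonzero center, and this center is $\R\varphi$. Hence $\fh^1_p=\fu(J)$ and $F_p=\R\nu$ with $\delta(\nu)=\varphi$. The form $\Omega_\nu$ is then the restriction of $h_1(\cdot,J\,\cdot)$ to the sphere, since both are ${\rm U}(m+1)$-invariant and they agree at $o$. Restriction of constant two-forms to the sphere is injective and equivariant, so the last assertion follows from Lemma~\ref{lem:form}.
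\end{proof}

\subsection{The $\eta$-Einstein condition}

We need one observation about $\ft$. On the subalgebra $\fu(J)\oplus\eps\fg_1$, the two functionals
\begin{equation}\label{eq:char}
X+\eps Y\mapsto\la J,X\ra,\qquad X+\eps Y\mapsto\la J,Y\ra
\end{equation}
vanish on commutators, because $\la J,[X,Z]\ra=0$ for $X\in\fu(J)$ and $Z\in\fg_1$. The subalgebra and the functionals are therefore unchanged under conjugation by $\exp(\eps\fg_1)$, while conjugation by $a\in G_1$ replaces $J$ by $\Ad_aJ$. Since $J_p$ is parallel for the rolling connection, the subalgebra and both functionals are parallel for the connection of $\ft$.

\begin{prop}\label{prop:eta}
If $F_p\neq0$, then {\rm(E1)} and {\rm(E2)} hold, and $\fh_p(\fg)$ is the preimage of $\ft_\kappa\cap\ft_J$.
\end{prop}

\begin{proof}
We first reduce to the model $\ft$. Let $\fj\subset\fI$ be the annihilator of the submodule generated by $F_p$. It is an ideal of $\fg$ contained in $\fh_p$. By Proposition~\ref{prop:sas}, the model $\fg'=\fg/\fj$ is an extension of the semisimple algebra $\fg/\fI$ by the abelian ideal $\fI/\fj$, which is isomorphic to $\fs$ as a $\fg_1$-module.

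By the Levi--Malcev theorem, $A(\fk)$ lies in a Levi factor of $\fg'$. Hence the map $\fg_1\to\fg/\fI$ lifts to a homomorphism $\sigma\colon\fg_1\to\fg'$ with $\sigma|_\fk=A$. The difference $\beta=b-\sigma|_V$ is a $\fk$-equivariant map $V\to\fI/\fj$. The space ${\rm Hom}_\fk(V,\fs)$ is spanned by the restriction of the projection $\fg_1\to\fs$. Indeed, $\fs=\fk\oplus V$ with $\fk$ irreducible and not isomorphic to $V$ if $n\geq5$, and $\fs\cong V$ if $n=3$. Thus $\beta$ extends to a $\fg_1$-equivariant map $\fg_1\to\fI/\fj$ which factors through $\fs$, and
\[
\pi\colon\ft\to\fg',\qquad\pi(X+\eps Y)=\sigma(X)+\beta(Y),
\]
is a morphism of models. Being surjective, it maps $\eps\fs$ isomorphically onto $\fI/\fj$.

Since $\fh_p(\fg')$ does not contain $\fI/\fj$, property (H4) shows that $\fh_p(\ft)$ does not contain $\eps\fg_1$. Apply Proposition~\ref{prop:sas} to $\ft$. The intersection $\fh_p(\ft)\cap\eps\fg_1$ is the kernel of a nonzero $\fu(J)$-invariant functional, so it equals $\eps J^\perp$. As $\fh_p(\ft)$ projects onto $\fu(J)$, it is given by an equation $\la J,Y\ra=\chi(X)$, where $\chi$ is a functional on $\fu(J)$ vanishing on commutators. Therefore
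\[
\fh_p(\ft)=\{X+\eps Y\;|\;X\in\fu(J),\ \la J,Y\ra=\rho\la J,X\ra\}
\]
for some $\rho\in\R$. This number does not depend on $p$, because the functionals~\eqref{eq:char} are parallel.

By (H1), the algebra $\fh_p(\ft)$ contains $(R_p-{\rm Id})x-2\eps x$ for all $x\in\fk$. This says that $\rho(R_p-{\rm Id})\varphi=-2\varphi$. Hence $\rho\neq0$, equation~\eqref{eq:eta2} holds with the nonzero constant $\kappa=-2/\rho$, and $\fh_p(\ft)=\ft_\kappa$. This proves (E1).

Every nonzero ideal of $\ft_J$ contains $\eps\fs$, so $\ker\pi\cap\ft_J=0$. Then $\ker\pi$ commutes with $\ft_J$, which has trivial center, and so it lies in the complementary factor. The projection $\ft\to\ft_J$ thus factors through $\fg'$, which proves (E2). Finally, $\ft_\kappa$ contains the complementary factor and $\fh_p(\fg)$ contains $\fj$. Hence $\fh_p(\fg)$ contains the kernel of $\fg\to\ft_J$, and the last assertion follows from (H4).
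\end{proof}

\subsection{A converse result}

\begin{prop}\label{prop:conv}
If $M$ is Sasakian and satisfies~\eqref{eq:eta}, then $\fh_p(\ft)\subset\ft_\kappa$.
\end{prop}

\begin{proof}
By the observation on~\eqref{eq:char}, the spaces $\ft_\kappa$ form a parallel family of subalgebras. They contain the curvature $(R-{\rm Id})x-2\eps x$, since $(R-{\rm Id})x\in\fu(J)$ and, by~\eqref{eq:eta2},
\[
2\la J,(R-{\rm Id})x\ra-2\kappa\la J,x\ra=2\la(R-{\rm Id})\varphi-\kappa\varphi,x\ra=0.
\]
The claim follows from the Ambrose--Singer theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $c$ from Proposition~\ref{prop:line}. The assertion about $c'\neq c$ is in Corollary~\ref{cor:norm}. If $\fh_p(\fg)\not\supset\fI_c$, then $F_p\neq0$. Propositions~\ref{prop:sas} and~\ref{prop:eta} then give (E1), (E2), the description of $\fh_p(\fg)$ and its codimension.

Conversely, assume (E1) and (E2). The morphism $\fg\to\ft_J$ maps $\fI_1$ onto $\eps\fs$, and by Proposition~\ref{prop:conv} and (H4) it maps $\fh_p(\fg)$ into $\ft_\kappa\cap\ft_J$. Since $\kappa\neq0$, this algebra does not contain $\eps J$. Hence $\fh_p(\fg)\not\supset\fI_1$, and we are in the previous case.
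\end{proof}

\section{Controllability and examples}

\subsection{Controllability}

Theorem~\ref{th:main} bounds the number of constraints on the rolling system independently of the model.

\begin{coro}\label{cor:contr}
Let $M$ and $c$ be as in Theorem~\ref{th:main}.
\begin{enumerate}
\item The maximum of $\dim\fg-\dim\fh(\fg)$ over all models is $\dim\fg_c-\dim\fh^c$, increased by one if {\rm(E1)} holds.
\item A model has $\fh(\fg)=\fg$ if and only if $\fh^c$ maps onto $\fg/\fI_c$.
\item If $M$ is complete, has Riemannian holonomy ${\rm SO}(n)$, and is not homothetic to a manifold listed in Theorem~\ref{th:known}{\rm(2)} or {\rm(3)}, then $\fh(\fg)=\fg$ for every model.
\end{enumerate}
\end{coro}

\begin{proof}
The codimension of $\fh^c[\fg]$ in $\fg$ is at most that of $\fh^c$ in $\fg_c$. This gives the bound in (1), which is attained by $\fg_c$, or by $\ft$ if (E1) holds. Assertion (2) is immediate outside the exceptional case. In that case both sides are false, since $\fu(J)$ does not map onto the quotient $\fs$ of $\fg/\fI_1$. Finally, (3) follows from (2) and Theorem~\ref{th:known}.
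\end{proof}

For nilpotent models the result takes a form which does not depend on the metric.

\begin{coro}
Let $\fn$ be a Carnot algebra with first layer $V$, such that the action of $\fk$ on $V$ extends by derivations. Then $\fh(\fk\ltimes\fn)\supset[\fn,\fn]$ for every simply connected $M$ of dimension $n\geq3$.
\end{coro}

\begin{proof}
If $c=0$, then $\fI_0=[\fn,\fn]$ and Theorem~\ref{th:main} applies. If $c\neq0$, the nilpotent ideal $\fn$ maps to zero in the semisimple algebra $\fg/\fI_c$. Then so does $A=c^{-1}S$, and $\fg/\fI_c=0$. Now apply Corollary~\ref{cor:contr}(2).
\end{proof}

When $\fn$ is free nilpotent, this means that finitely many iterated integrals of any closed curve in $\R^n$ can be matched by the development of a loop of $M$ with trivial holonomy.

\subsection{Varying the radius}

Let $M$ be Sasakian, and fix a frame. For a loop $\gamma$ at its base point, let $\Phi_\gamma(\eps)\in{\rm SO}(n+1)$ be the holonomy of $\omega+(1+\eps)\theta$, which corresponds to rolling on the sphere of radius $1/(1+\eps)$. Then $\Phi_\gamma(0)$ lies in the rolling holonomy group $H\subset{\rm U}(m+1)$. We denote by $\det_{\mathbb C}$ the determinant with respect to $J$.

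\begin{coro}\label{cor:jets}
Let $M$ be a simply connected Sasakian manifold of dimension $2m+1\geq3$, and let $r\geq1$. If $M$ is $\eta$-Einstein with constant $\kappa$, then every $\Phi=\Phi_\gamma$ satisfies
\begin{equation}\label{eq:law}
{\det}_{\mathbb C}\,\Phi(0)=\exp\Big(-\frac{i\kappa}2\big\la J,\Phi(0)^{-1}\Phi'(0)\big\ra\Big).
\end{equation}
Conversely, the $r$-jet at $0$ of any smooth curve $\Phi$ in ${\rm SO}(n+1)$ with $\Phi(0)\in H$ is realized by a loop, provided that it satisfies~\eqref{eq:law} when $M$ is $\eta$-Einstein.

In particular, $M$ is $\eta$-Einstein if and only if $\Phi_\gamma(0)\in{\rm SU}(m+1)$ for all loops with $\Phi_\gamma'(0)=0$.
\end{coro}

\begin{proof}
The $r$-jets of the curves $\Phi_\gamma$ form the connected holonomy group of the model $\fg_1\otimes\R[\eps]/(\eps^{r+1})$, with $b(u)=(1+\eps)u$. This model has $\ft$ as a quotient, and $\fI_1$ consists of the multiples of $\eps$.

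The ratio of the two sides of~\eqref{eq:law} is a character of the group of jets with $\Phi(0)\in{\rm U}(m+1)$. Its kernel is connected, being a bundle over a Euclidean space with fiber ${\rm SU}(m+1)$. The Lie algebra of this kernel is the preimage of $\ft_\kappa$. The first two assertions now follow from Proposition~\ref{prop:conv} and Theorem~\ref{th:main}.

One direction of the last assertion is given by~\eqref{eq:law}. If $M$ is not $\eta$-Einstein, then every element of $H$ is realized by a loop with $\Phi_\gamma'(0)=0$, and $H\not\subset{\rm SU}(m+1)$ because $M$ is not Einstein.
\end{proof}

Variation of constants gives $\la J,\Phi_\gamma(0)^{-1}\Phi_\gamma'(0)\ra=-\int_\gamma\eta$. Relation~\eqref{eq:law} is thus an integrated form of the classical fact that the Ricci form of the cone over an $\eta$-Einstein manifold is a constant multiple of $d\eta$, compare~\cite{BGM}. Theorem~\ref{th:main} says that this is the only relation, for any model, which the space forms miss.

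\subsection{Example: The Heisenberg group}

Let $\mathbf H^m$ be the Sasakian Heisenberg group of~\cite[Section 4.3]{CGKM}. It has a left invariant orthonormal frame $X_j,Y_j,Z$ whose only nonzero brackets are $[X_j,Y_j]=2Z$. The planes $X_j\wedge Y_j$ have curvature $-3$, the planes containing $Z$ have curvature $1$, and the remaining planes of the frame are flat. The Ricci tensor is therefore $-2g$ on the contact distribution, and~\eqref{eq:eta} holds with $\kappa=-2(m+1)$. Relation~\eqref{eq:law} becomes
\[
{\det}_{\mathbb C}\,\Phi_\gamma(0)=\exp\Big(i(m+1)\big\la J,\Phi_\gamma(0)^{-1}\Phi_\gamma'(0)\big\ra\Big).
\]

It was shown in~\cite{CGKM} that the loops of $\mathbf H^m$ produce every rotation in ${\rm U}(m+1)$. By Corollary~\ref{cor:jets}, each rotation in ${\rm SU}(m+1)$ can be produced by a loop whose effect is insensitive to the radius up to any prescribed order. No rotation outside ${\rm SU}(m+1)$ can be produced in this way, even to first order.

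\end{document}
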